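# TIME, SAMPLE SIZE AND RISK FOR SINGLE HIDDEN-LAYER NETS: AN ESTIMATOR AND STATISTICAL QUERY LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Classification AMS 2020:** 62G08, 62M45, 68Q17, 68Q32, 68T07, 41A10

**Keywords:** Neural Networks, Computational Learning Theory, Statistical Risk, Online Learning, Statistical Queries, Polynomial Approximation, High Dimensionality

**Abstract:** We study the risk that a given amount of computation can achieve for single hidden-layer nets with $\ell_1$-controlled weights, $d$ inputs and $N$ observations. Let $\tau=\sqrt{(\log d)/N}$ and $k=\min\{M,\log 1/\tau\}$. For activations with two bounded derivatives and any input distribution, an estimator using $Nd^{O(M)}$ operations has risk of order at most $\tau+(Mk)^{-2}$. For the hardest such activation, $d^M$ statistical queries of tolerance $\tau$ cannot improve the second term by more than a constant factor. This lower bound holds for large $M\le d^{1/3}$ and $d^{-M}\le\tau\le1/M$.

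For an individual Lipschitz activation, both bounds are governed by its error of polynomial approximation at a degree of order $\sqrt{Mk}$. There the lower bound measures the error on an inner interval, and it loses a factor $k$ and logarithms. Under stated hardness hypotheses on noisy parities, corresponding lower bounds hold for all algorithms.

Least squares attains risk of order $\tau$ for these nets [3]. Barron and McDonald [1] ask whether this 1/2 power is computationally feasible. Their later account [2] reports that their conditions for rapid sampling and for small risk could not be met together, and reductions from sparse parity [12],[13] point to an obstruction. Here we measure that obstruction. In the query model with $d\ge N^2$, the exponent of $d$ needed for the 1/2 power has order $\log 1/\tau$ for tanh. It has order $\tau^{-1/2}/\log(1/\tau)$ for the hardest activation allowed in [1].

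**Function Model:** Inputs $x$ lie in $[-1,1]^d$, $d\ge2$, with one coordinate fixed at $-1$. The known activation $\psi$ on $[-1,1]$ has $|\psi|\le1$ and Lipschitz constant at most 1. Call it *smooth* if also $|\psi''|\le1$, which is the setting of [1]. Let $\mathcal F$ be the convex hull of the signed neurons $\pm\psi(w\cdot x)$ with $\|w\|_1\le1$. So the width is arbitrary and the variation is normalized to 1. The letters $c,C$ denote positive absolute constants unless a dependence is indicated.

Let $\epsilon_n$ be the least uniform error in approximating $\psi$ on $[-1,1]$ by a polynomial of degree $n$. Let $\epsilon_n^\circ$ be the same on $[-\frac12,\frac12]$. We use these classical facts [4],[5].

- Jackson's theorem gives $\epsilon_n\le C/n$, and $\epsilon_n\le C/n^2$ for smooth $\psi$.
- For the squared ReLU $\frac12z_+^2$, both errors have exact order $n^{-2}$.
- For tanh, both errors lie between $ce^{-Cn}$ and $Ce^{-cn}$.

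We also use Whitney's inequality with a bounded constant [6]. It says that $\epsilon_{r-1}\le3\sup|\Delta_h^r\psi|$, where the supremum is over $r$th differences with all nodes in $[-1,1]$.

**Data Model:** In the stochastic setting the $(X_t,Y_t)$, $t\le N$, are i.i.d. The marginal $P_X$ is arbitrary, the conditional mean $f$ is in $\mathcal F$, and the conditional variance is at most 1. The *risk* is $E\|\hat f-f\|^2$, with the norm of $L_2(P_X)$.

For an arbitrary sequence with $|y_t|\le1$, the *regret* of predictions $\hat y_t$ is
$$\sup_{f\in\mathcal F}\frac1{2N}\sum_{t=1}^N\big[(y_t-\hat y_t)^2-(y_t-f(x_t))^2\big].$$
Its stochastic counterpart, with no assumption on the conditional mean, is the *excess loss* $\frac12E(Y-\hat f(X))^2-\inf_{\mathcal F}\frac12E(Y-f(X))^2$. Put $\tau=\sqrt{(\log d)/N}$ and assume $\tau\le1/e$.

**Computation Model:** Upper bounds count arithmetic operations, given polynomial approximants of $\psi$. Unconditional lower bounds are for statistical queries [7]. A query is a function $q(x,y)$ with $|q|\le1$, and its answer is any number within $\tau$ of $Eq(X,Y)$. In this model the tolerance $\tau$ is a free parameter that stands in for the sample size. Queries may be adaptive and randomized, and all other computation is free.

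Let $Risk(M,\tau)$ and $Excess(M,\tau)$ be the minimax risk and the minimax expected excess loss with $d^M$ queries. The worst case is over distributions with $|Y|\le1$ and over permitted answers. In both models write
$$k=\min\{M,\log1/\tau\}.$$

**Unbiased Sparse Neurons:** The discretization in [1] replaces $w\cdot x$ by an average of $M$ signed coordinates. Applying $\psi$ to that average incurs a bias. We apply instead an unbiased estimator of a polynomial approximant.

For $p(t)=\sum_l c_lt^l$ of degree $n\le M$, its *polar form* in $M$ variables is $\tilde p(z)=\sum_lc_le_l(z)/\binom Ml$, where $e_l$ is the $l$th elementary symmetric polynomial. It is the only symmetric multi-affine function with $\tilde p(t,\dots,t)=p(t)$. Hence $E\tilde p(Z)=p(t)$ when the $Z_j$ are independent with mean $t$. The cost of removing the bias is the size of $\tilde p$.

**Lemma 1:** *Size of the Polar Form.* If $|p|\le1$ on $[-1,1]$, then $|\tilde p|\le2e^{15n^2/M}$ on $[-1,1]^M$.

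**Proof of Lemma:** Let $t$ be the average of the $z_j$. If $|t|=1$ then $\tilde p(z)=p(t)$. Otherwise put $\varphi=\sqrt{1-t^2}$ and $u_j=(z_j-t)/\varphi$. Then $\sum u_j=0$ and $\sum u_j^2\le M$. By uniqueness of the polar form,
$$\tilde p(z)=\sum_{l=0}^n\frac{\varphi^lp^{(l)}(t)}{l!}\cdot\frac{e_l(u)}{\binom Ml}.$$

For complex $w$, Bernstein's inequality [4] gives $|p(w)|\le R^n$, where $R\ge1$ solves $R+1/R=|1+w|+|1-w|$. Take $w=t+\varphi\zeta$. Apply $|a+v|\le a+\mathrm{Re}\,v+|v|^2/(2a)$ with $(a,v)=(1\pm t,\pm\varphi\zeta)$ to get $R+1/R\le2+|\zeta|^2$. So $\log R\le|\zeta|$ and $|p(t+\varphi\zeta)|\le e^{n|\zeta|}$. Cauchy's estimate at radius $l/n$ bounds the first factor by $(en/l)^l$.

Next, $|1+v|\le\exp\{\mathrm{Re}\,v+|v|^2/2\}$ gives $|\prod_j(1+\zeta u_j)|\le e^{M|\zeta|^2/2}$. Cauchy's estimate at radius $\sqrt{l/M}$ gives $|e_l(u)|\le(eM/l)^{l/2}$. Since $\binom Ml\ge(M/l)^l$, the second factor is at most $(el/M)^{l/2}$.

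The $l$th term is therefore at most $2^{-l}(4e^3n^2/(Ml))^{l/2}\le2^{-l}\exp\{2e^2n^2/M\}$. Sum over $l$. ∎

**Posterior for Computation:** Fix $1\le n\le M$. For $0\le i\le\lceil\log_2n\rceil$ set $n_i=\min\{2^i,n\}$ and $M_i=\min\{n_i^2,M\}$. Let $p_i$ be the best approximant of degree $n_i$, and let $q_i=p_i-p_{i-1}$ with $p_{-1}=0$. Omit any level with $q_i=0$. By Lemma 1, the polar form of $q_i$ in $M_i$ variables is bounded by
$$a_i=2\|q_i\|_\infty\exp\{15n_i^2/M_i\}.$$

Let $\mathcal D_i$ list the $2(2d)^{M_i}$ functions $\pm\tilde q_i(\pm x_{j_1},\dots,\pm x_{j_{M_i}})/a_i$. Any $w$ with $\|w\|_1\le1$ is the mean of a random signed coordinate vector, so $q_i(w\cdot x)$ lies in $a_i\,\mathrm{conv}\,\mathcal D_i$. Consequently each $f$ in $\mathcal F$ is uniformly within $\epsilon_n$ of some $f^*$ in $\sum_ia_i\,\mathrm{conv}\,\mathcal D_i$.

Give each $\mathcal D_i$ a uniform prior and tilt it by the past residuals, as in the exponentiated gradient method [8]:
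$$\pi_{i,t}(\phi)\propto\exp\Big\{\beta_i\sum_{u<t}res_u\,\phi(x_u)\Big\},\qquad\beta_i=\tau\sqrt{M_i}.$$
Let $g_t=\sum_ia_iE_{\pi_{i,t}}[\phi]$, let $\hat f_t$ be $g_t$ clipped to $[-1,1]$, and let $res_t=y_t-\hat f_t(x_t)$. The prediction at time $t$ is $\hat f_t(x_t)$, and the final estimate is $\hat f=\frac1N\sum_t\hat f_t$.

A polar form is evaluated in $O(M^2)$ operations. So training takes $O(NM^3(2d)^M)$ operations, as does evaluating $\hat f$ at a point. Put $A=\sum_ia_i\sqrt{M_i}$.

**Theorem 1:** *Risk and Regret with Limited Computation.* For every input distribution, and for every bounded sequence, respectively,
$$\text{risk}\le11A\tau+\epsilon_n^2,\qquad\text{regret}\le5A\tau+2\epsilon_n .$$
Here $A\le C(\log2M+e^{15n^2/M})$. For smooth $\psi$, $A\le C(1+M^{-1/2}e^{15n^2/M})$. For tanh with $n\le cM$, $A\le C$.

If $d\ge8$ and $\tau\ge d^{-M}$, the same two bounds hold for $Risk(5M,\tau)$ and $Excess(5M,\tau)$, with $CA\tau$ as the first term.

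**Proof of Theorem:** By Hoeffding's lemma, observation $t$ increases the log normalizer of $\pi_{i,t}$ by at most $\beta_i\,res_t\,E_{\pi_{i,t}}[\phi(x_t)]+\beta_i^2res_t^2/2$. Sum over $t$, and bound the final normalizer below by a single term. For each $\phi$ in $\mathcal D_i$, and hence in its convex hull,
$$\sum_tres_t\,(\phi-E_{\pi_{i,t}}[\phi])(x_t)\le\frac{\log|\mathcal D_i|}{\beta_i}+\frac{\beta_i}2\sum_tres_t^2 .$$
Now $\log|\mathcal D_i|\le3M_i\log d$. Multiplying by $a_i/N$ and adding over $i$ gives
$$\frac1N\sum_tres_t\,(f^*-g_t)(x_t)\le A\tau\Big(3+\frac1{2N}\sum_tres_t^2\Big).\tag{1}$$

If $|y_t|\le1$, clipping ensures $res_t\,(g_t-\hat f_t)(x_t)\le0$. So (1) holds with $\hat f_t$ in place of $g_t$. By convexity the regret at time $t$ is at most $res_t\,(f-\hat f_t)(x_t)$. Since $|res_t|\le2$, the regret bound follows.

In the stochastic setting the clipping inequality holds in conditional expectation, because $|f|\le1$. Also $E\,res_t^2\le5$. Given the past, the mean of $res_t\,(f^*-\hat f_t)(X_t)$ is
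$$\langle f-\hat f_t,f^*-\hat f_t\rangle\ge\tfrac12\|f-\hat f_t\|^2-\tfrac12\epsilon_n^2 .$$
Take expectations in (1) and apply Jensen's inequality to get the risk bound.

To bound $A$, use $\|q_i\|_\infty\le C/n_i$, or $C/n_i^2$ in the smooth case. A level with $n_i^2\le M$ contributes at most $C$, or $C/n_i$. The remaining levels contribute in total at most $Ce^{15n^2/M}$, or $CM^{-1/2}e^{15n^2/M}$. For tanh, $\|q_i\|_\infty\le Ce^{-c'n_i}$. If $n\le c'M/30$, then level $i$ contributes at most $Cn_ie^{-c'n_i/2}$.

With queries, run $\lceil\tau^{-2}\log d\rceil$ rounds. Replace $res_t\,\phi(x_t)$ by twice the answer to the query $(y-\hat f_t(x))\phi(x)/2$. This takes at most $d^{5M}$ queries. The tolerance adds at most $4\tau\sum a_i$ to the population version of (1), whose right side is thus $CA\tau$. The rest of the argument is unchanged. ∎

For any fixed $\delta>0$, a degree $n$ of order $\sqrt{Mk}$ keeps $e^{15n^2/M}$ below $C\tau^{-\delta}$. For smooth activations this small loss disappears.

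**Corollary 1:** *Smooth Activations.* For smooth $\psi$ and $n=\lceil\sqrt{Mk/270}\,\rceil$,
$$\text{risk}\le C\Big[\tau+\frac1{(Mk)^2}\Big],\qquad\text{regret}\le C\Big[\tau+\frac1{Mk}\Big].$$
The same bounds hold for $Risk(M,\tau)$ and $Excess(M,\tau)$ when $M\ge5$, $d\ge8$ and $\tau\ge d^{-M}$.

**Proof:** Here $\epsilon_n\le C/(Mk)$ and $e^{15n^2/M}\le C\tau^{-1/9}$. If $M\ge\tau^{-2/9}$ then $A\le C$. Otherwise $A\tau\le C\tau^{8/9}\le CM^{-4}\le C(Mk)^{-2}$. For queries, use $\lfloor M/5\rfloor$ in place of $M$. ∎

**Correlation of Neurons with Sinusoids:** We turn to lower bounds. Let $S_r$ be a sum of $r$ independent fair signs, and define
$$G(r,\theta)=\max\big\{\,|E[e^{i\theta S_r}\psi(b+hS_r)]|\ :\ h\ge0,\ |b|+rh\le1\big\}.$$
At $\theta=\pi/2$ the modulus of this expectation is $2^{-r}$ times that of an $r$th difference of $\psi$. So Whitney's inequality gives
$$G(r,\pi/2)\ge2^{-r}\epsilon_{r-1}/3.\tag{2}$$
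We need a comparison that holds at small frequencies $\theta$ and has no exponential loss.

**Lemma 2:** *Poor Polynomial Approximation Forces Correlation.* Let $r$ be even, $r^{-1/2}\le\theta\le\pi/2$ and $n\ge256r\theta$. With $G=G(r,\theta)$,
$$\epsilon_n^\circ\le C\theta\sqrt r\;G\log(e/G)+Cr^2e^{-r\theta^2}.$$
The last term may be omitted when $\theta=\pi/2$. The logarithm may be omitted for the squared ReLU.

**Proof of Lemma:** We use a compactly supported form of Calderón's reproducing formula.

*A wavelet.* Let $U$ be a sum of $r$ independent uniforms on $[-2,2]$, with density $B$. Put $K(z)=B(z)\cos\theta z$ and
$$\Psi(z)=\tfrac12K(z)-\tfrac14K(z-2/\theta)-\tfrac14K(z+2/\theta).$$
This $\Psi$ is even and supported in $[-4r,4r]$, with $\int\Psi=0$ and $\int|\Psi|\le1$. With $\mathrm{sinc}\,v=(\sin v)/v$, its Fourier transform is
$$\hat\Psi(u)=\tfrac12\sin^2(u/\theta)\big[\mathrm{sinc}^r(2u-2\theta)+\mathrm{sinc}^r(2u+2\theta)\big]\ge0 .$$
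Integrating over $\theta\le u\le\theta+1/(2\sqrt r)$ shows that $c_0=\int_0^\infty\hat\Psi(u)\,du/u$ is at least $c/(\theta\sqrt r)$.

Let $W(h,b)=\int\Psi(z)\psi(b+hz)\,dz$ for $|b|\le\frac12$ and $0\le h\le h_0=1/(8r)$. The variable $U$ is distributed as $S_r$ plus an independent sum of $r$ uniforms on $[-1,1]$. Conditioning on the latter sum gives $|W|\le G$. The Lipschitz property and $\int\Psi=0$ give $|W|\le4rh$.

*Smoothing.* Put $\Phi(z)=(c_0z)^{-1}\int_0^z\Psi$. It is bounded, even and supported in $[-4r,4r]$, and $(z\Phi)'=\Psi/c_0$. Hence $\hat\Phi(u)=c_0^{-1}\int_{|u|}^\infty\hat\Psi(v)\,dv/v$, which lies in $[0,1]$ and equals 1 at zero.

For a function $g$ write $g_h(b)=\int\Phi(z)g(b+hz)\,dz$. Then $\psi_0=\psi$, and integration by parts gives $\partial_h\psi_h(b)=-W(h,b)/(c_0h)$. So on $[-\frac12,\frac12]$,
$$|\psi-\psi_{h_0}|\le\frac1{c_0}\int_0^{h_0}\min\{G,4rh\}\frac{dh}h\le\frac1{c_0}G\log(e/G).$$

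For the squared ReLU, regarded as a function on the line, $W(h,b)=(h/h_0)^2W(h_0,bh_0/h)$. Moreover $W(h_0,\cdot)$ is constant on each of $b\ge\frac12$ and $b\le-\frac12$. Thus $|W|\le G(h/h_0)^2$, and no logarithm appears.

*Approximating the smoothed function.* Let $g$ be bounded on $[-1,1]$ and zero outside, so that $|\hat g|\le2\|g\|_\infty$. Then
$$g_{h_0}(b)=\frac1{2\pi}\int\hat\Phi(h_0\omega)\hat g(\omega)e^{i\omega b}d\omega .$$
Use $\mathrm{sinc}^2v\le1/(1+v^2/3)$, together with $1+\frac43(7\theta)^2\ge e^{2\theta^2}$ for $\theta\le\pi/2$. These give
$$\int_{8\theta}^\infty\hat\Phi\le\frac1{c_0}\int_{8\theta}^\infty\hat\Psi\le\frac1{c_0}\int_{7\theta}^\infty(1+\tfrac43v^2)^{-r/2}dv\le\frac C{c_0}e^{-r\theta^2}.$$
This controls the frequencies $|\omega|>64r\theta$. At the other frequencies, $e^{i\omega b}$ is within $e^{-n}$ of its Taylor polynomial of degree $n$ on $|b|\le\frac12$. So on that interval $g_{h_0}$ is within $Cr^2e^{-r\theta^2}\|g\|_\infty$ of a polynomial of degree $n$. Taking $g=\psi$ proves the inequality.

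When $\theta=\pi/2$, take instead $g=\psi-p$, with $p$ the best approximant of degree $r-1$. Smoothing maps $p$ to a polynomial of degree less than $r\le n$. By (2) the remainder is at most $Cr^2e^{-r\pi^2/4}2^rG\le CG$. ∎

**Hiding the Relevant Inputs:** From here through Corollary 2, the hard distributions have independent fair signs as their nonconstant inputs. Form $s$ disjoint blocks of $D$ coordinates each, with $s$ a multiple of 4. A selection $J\in\{1,\dots,D\}^s$ picks one coordinate from each block. For $g$ on $\{-1,1\}^s$, let $g_J(x)$ be $g$ applied to the selected coordinates. The next proof uses the conditioning device of [9].

**Lemma 3:** *One Query Sees Few Selections.* Suppose $|g|\le1$, and $|E[g\mid z_I]|\le\eta$ for every set $I$ of at most $s/2$ coordinates. Let $0\le t\le s/4$ be an integer and let $\|u\|\le1$. Then all but a fraction $2D^{-s/8}$ of selections satisfy
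$$|\langle u,g_J\rangle|\le(s+1)^{t/2}\eta+D^{-(t+1)/4}.$$

**Proof of Lemma:** Suppose that $\langle u,g_J\rangle$ exceeds the right side for more than $D^{7s/8}$ selections, and let $J$ be uniform on these. Choose a largest set $I$ of blocks for which some value $a$ has $P(J_I=a)\ge D^{-|I|/2}$. The empty set qualifies. Counting gives $P(J_I=a)<D^{s/8-|I|}$, so $|I|<s/4$.

Condition on $J_I=a$. By maximality, for $T$ disjoint from $I$, each value of $J_T$ now has probability at most $D^{-|T|/2}$.

In Walsh coefficients, $\langle u,g_J\rangle=\sum_T\hat g(T)\hat u(J_T)$, where $J_T$ is the set of coordinates selected in the blocks $T$. Every $T$ with $|T\setminus I|\le t$ lies in one of at most $(s+1)^t$ sets of size at most $s/2$. These $T$ therefore carry $\sum\hat g(T)^2\le(s+1)^t\eta^2$. Over the other $T$, the expected value of $\sum\hat u(J_T)^2$ is at most $D^{-(t+1)/2}\|u\|^2$.

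Apply the Cauchy–Schwarz inequality to each part. The conditional mean of $\langle u,g_J\rangle$ is then at most the stated bound, a contradiction. Repeat the argument with $-u$. ∎

**Theorem 2:** *Statistical Query Lower Bounds.* There are absolute constants $M_0,C_1$ such that the following holds. Let $M_0\le M\le d^{1/3}$, $d^{-M}\le\tau\le1/M$ and $n=\lceil C_1\sqrt{Mk}\,\rceil$. Then, already for uniform sign inputs,
$$Risk(M,\tau)\ge c\,\Gamma^2,\qquad Excess(M,\tau)\ge c\,\Gamma$$
in each of these cases.

(a) For every activation with $\epsilon_n^\circ\ge\tau^2$, with $\Gamma=\epsilon_n^\circ/\big(\sqrt k\,\log(1/\epsilon_n^\circ)\big)$.

(b) For the squared ReLU, with $\Gamma=1/(Mk^{3/2})$.

(c) For the smooth activation $\Omega^{-2}\cos\Omega z$, at a suitable $\Omega$ of order $\sqrt{Mk}$, with $\Gamma=1/(Mk)$. In this case the risk bound also holds when $Y$ is $f(X)$ plus independent noise of any fixed distribution, normal or otherwise.

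**Proof of Theorem:** Set $s=160M$, $r=3s$ and $D=\lfloor(d-1)/s\rfloor$. For large $M_0$, the tolerance $\tau$ is small and $D\ge\sqrt d\ge s+1$. Set
$$m=\max\big\{2,\lfloor\sqrt{M/\log(1/\tau)}\rfloor\big\},\qquad\theta=\pi/m,\qquad G=G(r,\theta).$$
Then $\sqrt{k/M}\le\theta\le2\pi\sqrt{k/M}$, and $k=\log1/\tau$ whenever $m\ge3$. We first show that
$$G\ge\tau^3\quad\text{implies}\quad Risk(M,\tau)\ge cG^2\ \text{ and }\ Excess(M,\tau)\ge cG.\tag{3}$$

Call $g$ *hidden* if it satisfies the hypothesis of Lemma 3 with $\eta=\tau^{15}$. Take the least $t\ge0$ with $D^{-(t+1)/4}\le\tau^5$. Then $t\le s/4$, since $D^{-s/16}\le d^{-5M}\le\tau^5$. Also $(s+1)^{t/2}\le D^{t/2}\le\tau^{-10}$. So for hidden $g$ and any $u$,
$$|\langle u,g_J\rangle|\le\tau^4\|u\|\quad\text{for all but a fraction }2d^{-10M}\text{ of selections.}\tag{4}$$

*A hidden net.* We construct hidden functions $f$ and $\mu$, with every $f_J$ in $\mathcal F$, such that
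$$\|f\|\ge G/4,\qquad\max_{0\le\lambda\le1}\big\{\lambda\langle\mu,f\rangle-\tfrac12\lambda^2\|f\|^2\big\}\ge G/32.\tag{5}$$

Fix the step $h$ attaining $G$. For $j=1,2,3$ let $F_j(v)=E[e^{i\theta S_{js}}\psi(v+hS_{js})]$, and let $G_j$ be the maximum of $|F_j|$ on $|v|\le1-jsh$. Write $S=\sum_{l\le s}z_l$. Since $F_{j+1}(v)=E[e^{i\theta S}F_j(v+hS)]$, we have $1\ge G_1\ge G_2\ge G_3=G$.

Suppose $m=2$, and let $\chi(z)=\prod_lz_l$. Averaging over fair signs $\sigma$,
$$E_\sigma\Big[\chi(\sigma)\,\psi\Big(v+h\sum_l\sigma_lz_l\Big)\Big]=\chi(z)\,E_\sigma\Big[\chi(\sigma)\,\psi\Big(v+h\sum_l\sigma_l\Big)\Big].\tag{6}$$
The left side is an average of signed neurons. For suitable $v$ the right side is $\pm G_1\chi(z)$. So $f=G\chi$ and $\mu=\chi$ satisfy (5), and their conditional means given $s/2$ coordinates vanish.

Suppose $m\ge3$. The product of $G_2/G_1$ and $G_3/G_2$ is at least $G$, so $(G_{j+1}/G_j)^2\ge G$ for $j=1$ or $j=2$. Take $v$ attaining $G_{j+1}$. Choose $f$ as the real or imaginary part of $F_j(v+hS)$, and $\mu$ among $\pm\cos\theta S$ and $\pm\sin\theta S$, so that $\langle\mu,f\rangle\ge G_{j+1}/4$.

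Since $\|f\|\le G_j$, the maximum in (5) is at least $\frac12\min\{G_{j+1}/4,\ G_{j+1}^2/(16G_j^2)\}$. Thus (5) holds. The function $f$ averages neurons of weight norm at most $|v|+(j+1)sh\le1$, with coefficients in $[-1,1]$. Hence $f_J\in\mathcal F$.

To see that $f$ is hidden, condition on $z_I$. Pair each of $s/2$ free coordinates $z_l$ with its own step $\sigma_l$ of the walk defining $F_j$. The argument of $\psi$ depends on a pair only through $z_l+\sigma_l$, and
$$E\,\big|E[e^{i\theta\sigma_l}\mid z_l+\sigma_l]\big|=\tfrac12(1+\cos\theta)=\cos^2(\theta/2).$$
The pairs are independent, so $|E[f\mid z_I]|\le\cos^s(\theta/2)\le e^{-s\theta^2/8}\le\tau^{20}$. Likewise $|E[\mu\mid z_I]|\le\cos^{s/2}\theta\le\tau^{20}$.

*Uninformative answers.* Let $J$ be uniform, and let $Y=\pm1$ have conditional mean $g_J(X)$. Take $g=f$ for the risk and $g=\mu$ for the excess loss. A query has the form $q_0(x)+yu(x)$ with $|u|\le1$, and its mean is $Eq_0+\langle u,g_J\rangle$. Answer $Eq_0$ whenever that is permitted, and answer exactly otherwise.

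Fix the algorithm's random choices and run it with the answers $Eq_0$. Its queries and its output $\hat f$ then do not depend on $J$. Apply (4) to each query and to $\hat f$. Outside a fraction $4d^{-9M}\le4\tau^9$ of selections, this is the actual run, and $|\langle\hat f,g_J\rangle|\le\tau^4\|\hat f\|$.

For those selections $\|\hat f\|^2-2\langle\hat f,g_J\rangle\ge-\tau^8$. By (5), the squared error is at least $G^2/16-\tau^8$ in the first problem. The excess loss is at least $G/32-\tau^8/2$ in the second. For the exceptional selections, the squared error is at least $0$ and the excess loss is at least $-\frac12$. Averaging proves (3).

*The three cases.* Choose $C_1$ so that $n\ge256r\theta$. In Lemma 2, $\theta\sqrt r\le C\sqrt k$. The last term there is absent when $m=2$, and is at most $\tau^2/2$ when $m\ge3$.

In case (a) this gives $G\log(e/G)\ge c\,\epsilon_n^\circ/\sqrt k$. Since $G\log(e/G)\le2\sqrt G$ and $k\le n\le C/\epsilon_n^\circ$, we get $\log(e/G)\le C\log(1/\epsilon_n^\circ)$. Hence $G\ge c\Gamma$.

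In case (b), $\epsilon_n^\circ\ge c/(Mk)\ge\tau^2$ and the logarithm is absent. Again $G\ge c\Gamma$.

In case (c) take $\Omega=r\theta$. The choice $b=0$, $h=1/r$ gives $G\ge\Omega^{-2}E\cos^2\theta S_r\ge\Omega^{-2}/2\ge c\Gamma$.

In all three cases $c\Gamma\ge\tau^3$, because $M\le1/\tau$ and $k\le\log1/\tau$. So (3) applies.

*Additive noise in case (c).* Use the single neuron $f=\Omega^{-2}\cos\theta S$, for which $\|f\|^2\ge\Omega^{-4}/2$. The law of $Y$ given $X$ depends only on the even integer $S$ modulo $2m$. A discrete Fourier expansion gives
$$E[q\mid X]=q_0(X)+\sum_{l=1}^{m-1}\big[u_l(X)\cos l\theta S+v_l(X)\sin l\theta S\big].$$
The coefficient functions do not depend on $J$, and $|u_l|,|v_l|\le2$. Each sinusoid is hidden, because $|\cos l\theta|\le\cos\theta$.

Since $4m\tau^4\le\tau$, the answer $Eq_0$ is permitted whenever (4) holds for all the $u_l$ and $v_l$. The preceding argument now applies, with a union bound over at most $2md^M+1$ functions. ∎

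**Corollary 2:** *Exact Rates and the Price of the 1/2 Power, in the Query Model.*

(i) In the range of Theorem 2, the supremum of $Risk(M,\tau)$ over smooth activations has exact order $(Mk)^{-2}$ whenever this exceeds $\tau$. The supremum of $Excess(M,\tau)$ has exact order $(Mk)^{-1}$ whenever that exceeds $\tau$.

(ii) Let $d\ge N^2$, let $\rho=N/\log d$ be large, and set $\tau=\rho^{-1/2}$. Fix a sufficiently large constant $C_2$. The least $M$ at which the risk or the excess loss falls below $C_2\tau$ has the following order.

| Activation | Risk | Excess loss |
|---|---|---|
| Hardest smooth | $\rho^{1/4}/\log\rho$ | $\rho^{1/2}/\log\rho$ |
| Squared ReLU | between $\rho^{1/4}/\log^{3/2}\rho$ and $\rho^{1/4}/\log\rho$ | between $\rho^{1/2}/\log^{3/2}\rho$ and $\rho^{1/2}/\log\rho$ |
| tanh | $\log\rho$ | $\log\rho$ |

(iii) If $\psi$ is a polynomial, the 1/2 power is attained in polynomial time. If it is not, then for each fixed $M$, $Risk(M,d^{-M})$ stays bounded away from zero as $d\to\infty$.

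**Proof:** Part (i) and the first two rows of (ii) combine Corollary 1 with Theorem 2(b),(c). For tanh, Theorem 1 gives the upper bound, with $n$ and $M$ suitable multiples of $\log\rho$. When $M$ is a small enough multiple of $\log\rho$, we have $\epsilon_n^\circ\ge\rho^{-1/8}$, and Theorem 2(a) gives the lower bound.

For (iii), a polynomial is handled by Theorem 1 with $M=n$ at least its degree. Otherwise we may take $M\ge M_0$, and then $m=2$ for large $d$. By (2), $G$ is a positive constant, and (3) applies. ∎

The two columns show that the excess loss, which any regret bound controls, is more expensive than the risk. For the squared ReLU, requiring the 1/2 power of the excess loss squares the exponent, apart from logarithms.

**Implications for Unrestricted Algorithms:** The sampler in [1] works with individual observations, so the query model does not cover it. To cover it and every other algorithm we use two hypotheses, both unproved.

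In each, an example carries a label $L$ equal to a parity $\chi$, flipped with probability $1/4$. To *detect* is to distinguish such examples, with advantage at least $1/4$, from examples whose labels are independent fair signs. Algorithms may be randomized and non-uniform.

*Noisy XOR hypothesis.* An example lists $r$ random distinct indices in $\{1,\dots,K\}$, and $\chi=\xi_{i_1}\cdots\xi_{i_r}$ for a random secret $\xi\in\{-1,1\}^K$. For all $\kappa,\delta>0$ there is an $r$ such that, for all large $K$, detection from $K^\kappa$ examples takes time more than $\exp(K^{1-\delta})$. This agrees with the spectral algorithms in [10] and the sum-of-squares lower bounds in [11].

*Sparse parity hypothesis.* An example is a vector of $d$ fair signs, and $\chi$ is the product of $s$ secret coordinates. For some $c>0$ and all large $s\le\log d$, detection takes time $d^{cs}$. Hypotheses of this form are used in [12],[13].

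**Theorem 3:** *Conditional Lower Bounds for All Algorithms.* Let $N^2\le d\le N^{O(1)}$, fix $0<\delta<1$, and let $N$ be large. Running time includes evaluation of the estimate. The risk statements hold with standard normal errors.

(a) Assume the noisy XOR hypothesis, and suppose $\epsilon_n^\circ\ge c_\psi n^{-\gamma}$ for all $n\ge1$. For fixed $0<a<1$, every estimator running in time $\exp(N^a)$ has worst-case risk at least $N^{-\gamma a-\delta}$. If $\gamma a<1$, no predictor with that running time keeps the regret below $N^{-\gamma a/2-\delta}$ with probability at least $\frac12$ on every sequence.

(b) Assume the sparse parity hypothesis. For tanh, worst-case risk at most $N^{-\delta}$ requires time $d^{\,c\delta\log N}$.

**Proof of Theorem:** First we realize $\alpha\chi$ as a member of $\mathcal F$, for a known amplitude $\alpha$.

For (a), take $a'\in(a,1)$ with $\gamma a'<\gamma a+\delta$. For the regret statement require also $\gamma a'<1$. Let $K$ be a power of two of order $N^{a'}$. Choose $r$ from the hypothesis so that detection from $2N$ examples is impossible in time $\exp(2N^a)$.

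Let $H$ be a $K\times K$ Hadamard matrix. Form $x$ by concatenating the columns $H_{i_1},\dots,H_{i_r}$, the constant coordinate, and zeros. The vector $v=H\xi/K^{3/2}$ has $\|v\|_1\le1$ and $v\cdot H_i=\xi_i/\sqrt K$. So for any signs $\sigma_l$, the function $\psi(b+\frac h2\sum_l\sigma_l\xi_{i_l})$ is a neuron whenever $|b|\le\frac12$ and $h\le1/(r\sqrt K)$.

By (6), $\mathcal F$ contains $\chi$ times $2^{-r}$ times the $r$th central difference of $\psi$ at $b$ with step $h$. The Jackson–Stechkin inequality [4] bounds $\epsilon_n^\circ$, for $n\ge r$, by $C_r$ times the largest $r$th difference on $[-\frac12,\frac12]$ with step at most $1/(rn)$. Apply it with $n=\lceil\sqrt K\rceil$. We may thus take $\alpha=c_{r,\psi}K^{-\gamma/2}$.

For (b), apply (2) and (6) directly to the $s$ secret coordinates. We may take $\alpha=e^{-Cs}$. Choose $s=\lfloor\delta(\log N)/(3C)\rfloor$, so that $\alpha$ has order $N^{-\delta/3}$.

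Next we produce normal errors, in the manner of [14]. Let $\bar\varphi$ be the equal mixture of the unit-variance normal densities with means $\pm\alpha$. Let $T(y)$ be $2\tanh\alpha y$ clipped to $[-1,1]$. Given $L$, draw $Y$ from the density $\bar\varphi(y)(1+L\,T(y))$.

Since $E[L\mid\chi]=\chi/2$, the density of $Y$ given $\chi$ equals the normal density with mean $\alpha\chi$ on $|y|\le1/(2\alpha)$. Over the whole sample, the total variation error is at most $CNe^{-c/\alpha^2}$, which tends to zero.

Suppose an estimator has worst-case risk at most $\alpha^2/16$. Then $\|\hat f-\alpha\chi\|\le\alpha/2$ with probability at least $\frac34-o(1)$. On that event $\hat f/\alpha$, clipped to $[-1,1]$, has correlation at least $\frac14$ with a fresh label. With fair labels the correlation is zero. A test on $N$ fresh examples therefore detects. So within the time excluded by the hypothesis, the risk exceeds $\alpha^2/16$. This proves both risk statements.

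For the regret, present the labels themselves as responses, and clip the predictions to $[-1,1]$. With parity labels, the average of $\frac12(L-\alpha\chi)^2$ is below $\frac12-\alpha/3$ with probability tending to one. With fair labels, the predictor's average loss is at least $\frac12-\frac1N\sum_tL_t\hat y_t=\frac12-O_P(N^{-1/2})$. Since $\gamma a'<1$, we have $N^{-1/2}=o(\alpha)$. So a predictor with regret at most $\alpha/6$ would detect. ∎

For the squared ReLU, Corollary 1 attains risk $N^{-\min\{2a,1/2\}+o(1)}$ in time $\exp(N^a)$. Under the noisy XOR hypothesis, Theorem 3 shows that the exponent $2a$ is optimal. With $d$ polynomial in $N$ as above, the 1/2 power then takes time $\exp(N^{1/4+o(1)})$ for risk and $\exp(N^{1/2+o(1)})$ for regret. Under the respective hypotheses, polynomial time also cannot attain the powers 1/3 and 1/4 of [1] for either of its two example activations.

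**Relation to Earlier Work:** Learning nets by polynomial approximation of the activation is developed in [15],[16],[12]. The optimality of polynomial regression among query algorithms, at very fine tolerance, is shown for agnostic learning under uniform and Gaussian inputs in [17],[18]. In our setting that regime is $k=M$. For tanh nets, [13] obtains from sparse parity an exponent of order $\log(1/\epsilon)/\log\log(1/\epsilon)$ at accuracy $\epsilon$. Theorem 3(b) removes the denominator.

Trade-offs between degree and weight appear in [19],[20], and a bound on Bernstein coefficients close to Lemma 1 appears in [21]. Lemma 1 has no polynomial prefactor, which is what preserves the exact 1/2 power in Corollary 1. Periodic hard instances for query algorithms appear in [22]. A related trade-off for sparse tensors is in [23], and reductions from local pseudorandom generators to neural nets are in [24].

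What is added here is the joint dependence of the risk on time and sample size, through the degree $\sqrt{M\min\{M,\log1/\tau\}}$. In the query model it is exact in order over the smooth class, and it applies to each activation with the losses stated in Theorem 2(a). For the squared ReLU, a factor $k$ remains between the upper and lower risk bounds. It also remains open whether the exponent 1/4 for unrestricted algorithms follows from a worst-case complexity assumption.

## References

[1] A.R. Barron, C. McDonald. "Log Concave Coupling for Sampling from Neural Net Posterior Distributions," extended abstract, *NUS-IMS Workshop on Statistical Machine Learning for High Dimensional Data*, 2024.

[2] C. McDonald, A.R. Barron. "Rapid Bayesian Computation and Estimation for Neural Networks via Log-Concave Coupling," arXiv:2411.17667.

[3] A.R. Barron, J.M. Klusowski. "Complexity, Statistical Risk, and Metric Entropy of Deep Nets Using Total Path Variation," arXiv:1902.00800, 2019.

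[4] R.A. DeVore, G.G. Lorentz. *Constructive Approximation*, Springer, 1993.

[5] A.F. Timan. *Theory of Approximation of Functions of a Real Variable*, Pergamon, 1963.

[6] J. Gilewicz, Yu.V. Kryakin, I.A. Shevchuk. "Boundedness by 3 of the Whitney Interpolation Constant," *Journal of Approximation Theory*, Vol.119, 2002.

[7] M. Kearns. "Efficient Noise-Tolerant Learning from Statistical Queries," *Journal of the ACM*, Vol.45, 1998.

[8] J. Kivinen, M.K. Warmuth. "Exponentiated Gradient versus Gradient Descent for Linear Predictors," *Information and Computation*, Vol.132, 1997.

[9] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. "Rectangles Are Nonnegative Juntas," *SIAM Journal on Computing*, Vol.45, 2016.

[10] P. Raghavendra, S. Rao, T. Schramm. "Strongly Refuting Random CSPs Below the Spectral Threshold," *Proc. ACM Symposium on Theory of Computing*, 2017.

[11] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. "Sum of Squares Lower Bounds for Refuting Any CSP," *Proc. ACM Symposium on Theory of Computing*, 2017.

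[12] S. Goel, V. Kanade, A. Klivans, J. Thaler. "Reliably Learning the ReLU in Polynomial Time," *Proc. Conference on Learning Theory*, 2017.

[13] S. Goel, A. Klivans, F. Koehler. "From Boltzmann Machines to Neural Networks and Back Again," arXiv:2007.12815, 2020.

[14] Z. Ma, Y. Wu. "Computational Barriers in Minimax Submatrix Detection," *Annals of Statistics*, Vol.43, 2015.

[15] S. Shalev-Shwartz, O. Shamir, K. Sridharan. "Learning Kernel-Based Halfspaces with the 0-1 Loss," *SIAM Journal on Computing*, Vol.40, 2011.

[16] Y. Zhang, J.D. Lee, M.I. Jordan. "$\ell_1$-Regularized Neural Networks are Improperly Learnable in Polynomial Time," *Proc. Internat. Conference on Machine Learning*, 2016.

[17] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. "Approximate Resilience, Monotonicity, and the Complexity of Agnostic Learning," *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2015.

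[18] I. Diakonikolas, D.M. Kane, T. Pittas, N. Zarifis. "The Optimality of Polynomial Regression for Agnostic Learning under Gaussian Marginals in the SQ Model," *Proc. Conference on Learning Theory*, 2021.

[19] R. Servedio, L.-Y. Tan, J. Thaler. "Attribute-Efficient Learning and Weight-Degree Tradeoffs for Polynomial Threshold Functions," *Proc. Conference on Learning Theory*, 2012.

[20] A. Bogdanov, N. Mande, J. Thaler, C. Williamson. "Approximate Degree, Secret Sharing, and Concentration Phenomena," *Proc. APPROX/RANDOM*, 2019.

[21] R.K. Vinayak, W. Kong, G. Valiant, S. Kakade. "Maximum Likelihood Estimation for Learning Populations of Parameters," *Proc. Internat. Conference on Machine Learning*, 2019.

[22] L. Song, S. Vempala, J. Wilmes, B. Xie. "On the Complexity of Learning Neural Networks," arXiv:1707.04615, 2017.

[23] D. Choo, T. d'Orsi. "The Complexity of Sparse Tensor PCA," *Advances in Neural Information Processing Systems*, 2021.

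[24] A. Daniely, G. Vardi. "From Local Pseudorandom Generators to Hardness of Learning," *Proc. Conference on Learning Theory*, 2021.
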